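# Positive Dependence of Smoothed Nested Tests by Slicing a Box

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dependence created when each $p$-value on a directed acyclic graph of nested hypotheses is merged with the $p$-values of its descendants. Loper, Lei, Fithian and Tansey showed that, for independent uniform nulls, merging by a sum of log-concave scores yields $p$-values that are positively regression dependent on the nulls. They deduce this from Efron's monotonicity theorem, which carries nearly all of the difficulty. We give a short proof from first principles, Efron's theorem included. Passing to the midpoint and half-difference of two independent copies of the scores reduces the problem to comparing two opposite slices of a centered box. That comparison follows by induction, each step being a translation of one variable. The proof needs no coupling theorem, likelihood ratio ordering or approximation, and it does not use the closure of log-concavity under convolution.

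## 1 Introduction

We study hypotheses placed at the nodes of a directed acyclic graph, where a true null hypothesis forces all of its descendants to be true. Evidence against a descendant is then evidence against the node itself, so merging the $p$-values at and below a node can increase power. Loper et al. (2022) call this smoothing.

Smoothed $p$-values share data and are therefore dependent. The main theorem of Loper et al. states that, for a wide class of merging rules, they satisfy positive regression dependence on the subset of nulls (PRDS). This is the condition under which the procedures of Benjamini and Hochberg (1995) and Ramdas et al. (2019) control the false discovery rate without a conservative correction. Behind the theorem is a result of Efron (1965): independent log-concave variables are jointly stochastically increasing in their sum.

Our main observation is that log-concavity can be removed from the problem in one step. To compare two values of the sum, write two independent copies of the scores as $m+w$ and $m-w$. For fixed $m$, the density of each $w_i$ is even and unimodal, so the law of $w$ is a mixture of uniform laws on centered boxes. Exchanging the two values of the sum only changes the sign of $\sum_i w_i$. It therefore suffices to compare the integrals of an increasing function over two opposite slices of a box.

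This gives a proof of the full theorem that uses only Tonelli's theorem, two substitutions and basic properties of conditional expectation. Sections 3 and 4 give the setting and the statements. Appendix A contains the complete proofs, which rely on none of the works cited.

## 2 Background

The PRDS condition is due to Benjamini and Yekutieli (2001). Loper et al. (2022) verify it for smoothed $p$-values by combining Efron's theorem with the coupling theorem of Kamae et al. (1977). We refer to their paper for the literature on structured testing, and concentrate here on proofs of Efron's theorem.

For variables with densities, Efron (1965) first treats two summands. Log-concavity orders the conditional laws of each summand, and conditional quantiles couple them. He then inducts by regarding a partial sum as one variable, which requires that convolution preserve log-concavity (Ibragimov, 1956; Prékopa, 1973). Saumard and Wellner (2014, 2018) give other proofs of the bivariate step, through an asymmetric Brascamp–Lieb inequality and through covariance identities, and pass to more summands by Efron's induction.

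For integer-valued variables there are dynamical proofs, based on queueing networks or particle systems whose stationary laws are the conditional laws in question (Daduna and Szekli, 1996; Liggett, 2000; Cator and Ferrari, 2026). Applying these to continuous $p$-values would take a further limiting argument. The product theorem of Hsieh and Kleitman (1973) and Harper (1974) is a combinatorial counterpart.

The ingredients of our argument are classical. Taking sums and differences of two copies is a standard device for correlation inequalities (Ginibre, 1970). Saumard and Wellner (2014) use an independent copy for the case of two summands and a function of only one of them. Writing a unimodal law as a mixture of uniform laws goes back to Khintchine (1938). Our substitution on the box is the continuous form of the symmetric chain decomposition of de Bruijn et al. (1951); continuous decompositions of this kind are studied by David et al. (2017). Superposing two objects and then matching levels of a Boolean lattice is also the pattern of Krattenthaler's (1996) proof that matching numbers are log-concave. Our contribution is the reduction of Efron's theorem to opposite slices of a box, which to our knowledge is new.

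## 3 Smoothing by Merging Descendants

### 3.1 Nested hypotheses and their $p$-values

Let $\mathcal G$ be a directed acyclic graph on $\mathcal V=\{1,\dots,n\}$, with a hypothesis and a $p$-value $p_v$ at each node. Write $\bar{\mathcal S}$ for the set of true nulls, and $\mathcal C_v$ for the set consisting of $v$ and its descendants. Nesting means that $\mathcal C_v\subset\bar{\mathcal S}$ whenever $v\in\bar{\mathcal S}$.

Given a smoothing function $f_v$ for each node, the smoothed $p$-values are
$$
\tilde p_v=F_v\big(f_v(p_{\mathcal C_v})\big),\qquad F_v(x)=\mathbb P\big(f_v(U_{\mathcal C_v})\le x\big),
$$
where the $U_c$ are independent and uniform on $[0,1]$.

Throughout, sets and functions are Borel and vectors are ordered coordinatewise. A set is non-decreasing if its indicator is.

### 3.2 Merging by sums of scores

The smoothing functions of main interest have the form
$$
f_v(p_{\mathcal C_v})=G_v\Big(\sum_{c\in\mathcal C_v}H_{v,c}^{-1}(p_c)\Big). \tag{1}
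$$
Here $G_v:\mathbb R\to\mathbb R$ is non-decreasing, and $H_{v,c}$ is a distribution function with density $H'_{v,c}$ and quantile function $H_{v,c}^{-1}$. The density may vanish outside an interval, and $G_v$ may have jumps and flat parts.

To allow $p$-values equal to $0$ or $1$, extend $H_{v,c}^{-1}$ and $G_v$ by their limits and set $\infty-\infty=-\infty$. Then $p\mapsto\tilde p$ is non-decreasing on $[0,1]^n$.

## 4 Positive Dependence of Smoothed Statistics

A random vector $Y$ is PRDS on a set of indices if, for each index $v$ in that set and each non-decreasing set $D$, the function $y\mapsto\mathbb P(Y\in D\mid Y_v=y)$ has a non-decreasing version. The main theorem is the following.

**Theorem 1** (Loper et al., 2022, Theorem 1). *Suppose the null $p$-values are independent, uniform on $[0,1]$, and jointly independent of the nonnull $p$-values. If every $f_v$ has the form (1) with all densities $H'_{v,c}$ log-concave, then $\tilde p$ is PRDS on $\bar{\mathcal S}$.*

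Stouffer's method corresponds to $H_{v,c}=\Phi$, and Fisher's to $H_{v,c}(x)=\min(e^{x/2},1)$. Generalized means of order $0<q\le1$ correspond to $H_{v,c}(x)=x^{1/q}$ on $[0,1]$. The nonnull $p$-values may have any joint law.

Theorem 1 is very close to Efron's theorem. On a graph with root $0$ and leaves $1,\dots,k$, it says that $(X_1,\dots,X_k)$ is stochastically increasing in $X_0+\dots+X_k$ for arbitrary independent log-concave $X_i$. Citing Efron's theorem would thus omit the substance of the proof, so we prove it in Appendix A.2.

For completeness we also treat the companion result for order statistics, which covers the methods of Tippett and Rüger.

**Theorem 2** (Loper et al., 2022, Theorem 2). *Let the $p$-values be as in Theorem 1. Suppose each $f_v(p_{\mathcal C_v})$ is a non-decreasing function $G_v$ of the $j_v$-th smallest entry of $p_{\mathcal C_v}$, where $1\le j_v\le|\mathcal C_v|$. Then $\tilde p$ is PRDS on $\bar{\mathcal S}$.*

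## 5 Discussion

### 5.1 What the proof removes

Written out in full, the earlier route to Theorem 1 needs four auxiliary results:

1. the stochastic ordering of the conditional laws of two log-concave summands;
2. a quantile coupling that turns these marginal orderings into a joint ordering;
3. the preservation of log-concavity under convolution;
4. the existence of monotone couplings for stochastically ordered laws on $\mathbb R^n$.

The fourth is easily avoided by composing monotone maps, as in Lemma 1 below. The real saving is that the first three disappear. Log-concavity is used once, to see that certain subsets of the line are bounded symmetric intervals. The induction then runs over boxes, where it involves no conditional laws and its base case is $\psi(-d)\le\psi(d)$. Densities that are nonsmooth or have bounded support need no separate treatment.

### 5.2 Weighted and mixed smoothing

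When PRDS is checked at a node $v$, the proof uses only the monotonicity of the smoothing functions at the other nodes. Sums of scores and order statistics may therefore be mixed within one graph. The scores in (1) may also carry nonnegative weights: a positive weight preserves log-concavity, and a $p$-value with weight zero joins the variable $Z$ of Lemma 1.

## A An elementary proof of PRDS

Section A.1 reduces PRDS to stochastic monotonicity in a single statistic. Section A.2 establishes that monotonicity for sums and proves Theorem 1. Section A.3 proves Theorem 2.

### A.1 A generic reduction

**Definition 1.** For a random vector $X\in\mathbb R^k$ and a real random variable $T$, write $X\uparrow^{\rm st}T$ if, for every non-decreasing $\phi:\mathbb R^k\to[0,1]$, there is a non-decreasing $\rho$ with $\mathbb E[\phi(X)\mid T]=\rho(T)$ almost surely.

It suffices to find $\rho$ on a set carrying the law of $T$, since a bounded non-decreasing function on a subset of $\mathbb R$ extends to one on $\mathbb R$.

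**Lemma 1.** *Let $T$ be a function of $X$ with $X\uparrow^{\rm st}T$, and let $Z$ be independent of $X$. Suppose that $Y=\Psi(X,Z)$ with $\Psi$ non-decreasing in its first argument, and that $Y_v=\kappa(T)$ with $\kappa$ non-decreasing. Then $Y$ is PRDS on $\{v\}$.*

*Proof.* For a non-decreasing set $D$, the function $\phi(x)=\mathbb P(\Psi(x,Z)\in D)$ is non-decreasing. By independence,
$$
\mathbb P(Y\in D\mid T)=\mathbb E[\phi(X)\mid T]=\rho(T)
$$
with $\rho$ non-decreasing. Hence $\mathbb P(Y\in D\mid Y_v=y)=\mathbb E[\rho(T)\mid\kappa(T)=y]$. For almost every $y$ under the law of $Y_v$, this is an average of $\rho$ over $\kappa^{-1}\{y\}$. If $y<y'$, then $\kappa^{-1}\{y\}$ lies entirely to the left of $\kappa^{-1}\{y'\}$, so these averages are ordered. ∎

### A.2 Sums of independent log-concave variables

For $g\ge0$ on $\mathbb R^k$, define the integral over a slice by
$$
\int_{\Sigma x=s}g(x)\,dx=\int_{\mathbb R^{k-1}}g\big(x_1,\dots,x_{k-1},\,s-x_1-\dots-x_{k-1}\big)\,dx_1\cdots dx_{k-1}.
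$$
For $k=1$ this means $g(s)$. A *centered box* is a product of bounded intervals symmetric about $0$, each of which may be open, closed or empty.

**Lemma 2** (opposite slices). *Let $Q\subset\mathbb R^k$ be a centered box and let $\psi:\mathbb R^k\to[0,1]$ be non-decreasing. For every $d\ge0$,*
$$
\int_{\Sigma w=-d}\mathbf 1_Q\,\psi\,dw\;\le\;\int_{\Sigma w=d}\mathbf 1_Q\,\psi\,dw .
$$

*Proof.* We use induction on $k$. For $k=1$, we have $\mathbf 1_Q(-d)=\mathbf 1_Q(d)$ and $\psi(-d)\le\psi(d)$.

Let $k\ge2$ and $Q\neq\emptyset$. Faces of $Q$ are null sets in every slice, so we may take $Q=Q'\times[-a,a]\times[-b,b]$. On the slice $\Sigma w=s$, fix $w'=(w_1,\dots,w_{k-2})$. This also fixes $u=w_{k-1}+w_k$. The constraints $|w_{k-1}|\le a$ and $|w_k|\le b$ read
$$
\max(-a,u-b)\le w_{k-1}\le\min(a,u+b),
$$
and the upper limit minus the lower limit equals $\min(2a,\,2b,\,a+b-|u|)$. Substitute $r=w_{k-1}-\max(-a,u-b)$. Then
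$$
(w_{k-1},w_k)=\gamma_r(u):=\big(\max(-a,u-b)+r,\ \min(u+a,b)-r\big),
$$
and the constraints become $0\le r\le2\min(a,b)$ and $|u|\le a+b-r$. With $Q_r=Q'\times[-(a+b-r),\,a+b-r]$, Tonelli's theorem gives
$$
\int_{\Sigma w=s}\mathbf 1_Q\,\psi\,dw=\int_0^{2\min(a,b)}\left[\int_{\Sigma w'+u=s}\mathbf 1_{Q_r}(w',u)\,\psi\big(w',\gamma_r(u)\big)\,d(w',u)\right]dr .
$$
For each $r$, the set $Q_r$ is a centered box in $\mathbb R^{k-1}$. The function $\psi(w',\gamma_r(u))$ is non-decreasing in $(w',u)$, because both coordinates of $\gamma_r$ are non-decreasing in $u$. By the induction hypothesis, the bracket at $s=-d$ is at most the bracket at $s=d$. ∎

**Theorem 3** (Efron, 1965). *If $X_1,\dots,X_k$ are independent with log-concave densities $h_1,\dots,h_k$, then $X\uparrow^{\rm st}T$ for $T=X_1+\dots+X_k$.*

*Proof.* Let $\phi:\mathbb R^k\to[0,1]$ be non-decreasing, let $h(x)=\prod_ih_i(x_i)$, and put
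$$
A(t)=\int_{\Sigma x=t}\phi(x)h(x)\,dx,\qquad B(t)=\int_{\Sigma x=t}h(x)\,dx .
$$
Then $B$ is a density of $T$, and $A(t)/B(t)$ is a version of $\mathbb E[\phi(X)\mid T=t]$ on $\{0<B<\infty\}$. It suffices to show that $A(s)B(t)\le A(t)B(s)$ whenever $s\le t$.

For $m\in\mathbb R^k$ and $z\in(0,\infty)^k$, let
$$
Q_{m,z}=\{w\in\mathbb R^k:\ h_i(m_i+w_i)\,h_i(m_i-w_i)>z_i\ \text{ for all } i\}.
$$
Each function $w_i\mapsto h_i(m_i+w_i)h_i(m_i-w_i)$ is even and log-concave, and it vanishes at infinity because the log-concave density $h_i$ does. Hence $Q_{m,z}$ is a centered box. Integrating over each $z_i$ gives
$$
h(m+w)\,h(m-w)=\int_{(0,\infty)^k}\mathbf 1_{Q_{m,z}}(w)\,dz. \tag{2}
$$

For any real $s$ and $t$, we have
$$
A(t)B(s)=\int_{\Sigma x=t}\int_{\Sigma y=s}\phi(x)h(x)h(y)\,dy\,dx .
$$
Substitute $x=m+w$ and $y=m-w$, with Jacobian $2$ for each of the $k-1$ free pairs of coordinates. By (2) and Tonelli's theorem,
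$$
A(t)B(s)=2^{k-1}\int_{\Sigma m=\frac{s+t}2}\int_{(0,\infty)^k}\left[\int_{\Sigma w=\frac{t-s}2}\mathbf 1_{Q_{m,z}}(w)\,\phi(m+w)\,dw\right]dz\,dm .
$$
Exchanging $s$ and $t$ changes only the innermost slice, which becomes $\Sigma w=-(t-s)/2$. For $s\le t$, Lemma 2 with $\psi(w)=\phi(m+w)$ and $d=(t-s)/2$ therefore gives $A(s)B(t)\le A(t)B(s)$. ∎

**Proof of Theorem 1.** Fix $v\in\bar{\mathcal S}$, so that $\mathcal C_v\subset\bar{\mathcal S}$. The scores $X_c=H_{v,c}^{-1}(p_c)$, $c\in\mathcal C_v$, are independent with log-concave densities $H'_{v,c}$. By Theorem 3, $X\uparrow^{\rm st}T$ for $T=\sum_{c\in\mathcal C_v}X_c$.

The vector $Z=p_{\mathcal V\setminus\mathcal C_v}$ is independent of $X$. Since $p_c=H_{v,c}(X_c)$ almost surely and $p\mapsto\tilde p$ is non-decreasing, $\tilde p$ is a non-decreasing function of $(X,Z)$. Finally, $\tilde p_v=\kappa(T)$ for the non-decreasing function $\kappa=F_v\circ G_v$. Lemma 1 shows that $\tilde p$ is PRDS on $\{v\}$, and $v$ was an arbitrary null node. ∎

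### A.3 Order statistics

The monotonicity needed here is due to Block et al. (1987). It can be read off from the standard description of a uniform sample given one order statistic.

**Proof of Theorem 2.** Fix $v\in\bar{\mathcal S}$ and write $k=|\mathcal C_v|$ and $j=j_v$. Let $X=p_{\mathcal C_v}$, and let $T$ be its $j$-th smallest entry. By symmetry, the ranks of the entries of $X$ form a uniform permutation independent of $T$. Condition on $T=t$, on the index attaining $T$, and on the set of indices with smaller values. Since $X$ has constant density, the remaining entries are then independent and uniform on $(0,t)$ or $(t,1)$, according to their side.

Thus, given $T=t$, the vector $X$ is distributed as an independent uniform permutation of the entries of
$$
\big(tU_1,\dots,tU_{j-1},\ t,\ U_{j+1}+t(1-U_{j+1}),\dots,U_k+t(1-U_k)\big),
$$
where the $U_i$ are independent and uniform on $[0,1]$. Every entry is non-decreasing in $t$, so $X\uparrow^{\rm st}T$. Lemma 1, with $Z=p_{\mathcal V\setminus\mathcal C_v}$ and $\kappa=F_v\circ G_v$, completes the proof. ∎
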